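# Content-Oblivious Partitioning of Overlapping Caches: A Square-Root Threshold for Aggregate Miss-Rate Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encryption prevents an Internet Service Provider (ISP) from seeing which objects its users request. The ISP can still divide a cache among Content Providers (CPs), and Araldo, Dán and Rossi showed how to find a nearly optimal division from one miss rate per CP. Their result concerns a single cache, while the femto-cell deployments that motivate it have many caches with overlapping coverage.

In this paper we determine how far the guarantee extends. We consider $m$ caches of $K$ slots each and a fixed number of CPs that fill their slots optimally. The ISP observes only the network-wide miss rate of each CP, and does not know which caches can serve which requests. We find a threshold at $K=\sqrt m$. If $K=m^a$ with $a>1/2$, polynomially many measurements yield any fixed fraction below 1 of the optimal hit rate, given unrestricted computation. If $0<a<1/2$ and there are at least three CPs, the best worst-case fraction tends to exactly $1-1/e$. Beating it by a constant takes $\exp(\Omega((m/K^2)^{1/3}))$ measurements, even if they are noiseless and some partition has no misses at all. With two CPs the same lower bound applies to the fraction $0.715$.

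## I. Introduction

Most content now travels over encrypted connections, so an ISP cannot choose by itself what to cache. It can instead give storage to each CP, let the CP fill it, and watch the traffic that still reaches the origin servers. This is the design of Stochastic Dynamic Cache Partitioning (SDCP) [1]. For one cache shared by $P$ CPs, the optimality gap stated in [1] is $3P/2$ slots per CP, whatever the cache size. Keeping popularity confidential thus costs almost nothing.

At the network edge a request can often be served by several caches, so the value of a slot depends on what the CP stores elsewhere. One may still expect the same approach to work when the caches are large. A CP with many slots can change its placement a few contents at a time, which makes its miss rate nearly convex in its allocation.

We show that this expectation is correct up to about $K^2$ caches and fails beyond. Throughout, contents have unit size, the CPs place them optimally, and the ISP learns about demand only through one aggregate miss rate per CP.

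- **A lower bound (Theor. 9).** For every $K$ and every $m\gg K^2\log^3 m$, we construct instances in which some partition has no misses. With fewer than $\exp(c_0(m/K^2)^{1/3}/2)$ measurements, any algorithm is likely to end with a hit ratio of at most $1-1/e+\varepsilon$, where $c_0>0$ depends on $\varepsilon$. Three CPs suffice, and with two the bound is $0.715+\varepsilon$. The optimality gap in the sense of [1] becomes $\Omega(K)$.
- **The constant is tight for $P\ge3$ (Theor. 10).** A greedy algorithm obtains an expected fraction $1-1/e-1/(2\sqrt K)$ of the optimal hit rate from $PKm$ measurements.
- **The threshold is tight (Theor. 12).** For fixed $P$ and $\varepsilon$, polynomially many measurements yield an expected fraction $1-\varepsilon$ once $K\ge\sqrt m\,\mathrm{polylog}(m)$. This algorithm may use exponential computation.

Sec. II discusses earlier work, and Sec. III gives the model and the algorithms. The lower bound is proved in Sec. IV and the matching guarantees in Sec. V. Sec. VI concludes.

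## II. Related Work

Partitioning from aggregate miss rates was proposed in [1] and developed in [2]. Ben-Ameur, Araldo and Chahed [3] apply reinforcement learning to the same problem and leave multiple edge nodes as future work. Chu et al. [4] partition several caches, show that joint allocation and routing is NP-hard, and coordinate the CPs through prices. Our model of overlapping coverage is that of FemtoCaching [5], where demand is known. In contrast with [4], [5], we study the information the ISP needs, and our lower bound requires no complexity assumption.

Closest to our lower bound is welfare maximization with value queries. For $P$ submodular bidders and one copy of each item, Mirrokni, Schapira and Vondrák [6] show that beating $1-(1-1/P)^P$ takes exponentially many queries, and this ratio is attained in [7]. We borrow from [6], [8] the device of hiding a random partition behind answers that depend only on the size of a query. Our result goes further in two respects. First, it holds with almost $\sqrt m$ copies of each item and three bidders, so that every bidder can hold many copies of everything. Second, our ratios for two and three CPs are below the submodular ratios $3/4$ and $19/27$. This is possible because a CP acts as a coalition of submodular bidders, one per content, and such a coalition need not be submodular [9].

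Also related is the optimization of convex functions from erroneous values [10], [11]. In particular, Li and Risteski [11] hide a slope inside a random slab, and their error threshold involves the square root of the dimension. In those works an adversary chooses the error freely. Here all values are exact, and the slope must be hidden by the optimal placement of whole contents.

Finally, our first algorithm is the greedy rule for i.i.d. items of Kapralov, Post and Vondrák [12], whose analysis extends [13]. We adapt that analysis to hard capacities and to valuations without diminishing returns. Our second algorithm combines the standard tools of Gaussian smoothing, likelihood-ratio weighting and medians of means.

## III. Content-Oblivious Partitioning of Overlapping Caches

### A. System Model and Problem Formulation

There are $m$ caches with $K$ slots each, and $P$ CPs with disjoint catalogs. A slot holds one copy of one content. The demand of a CP is a finite list of *request classes*. Each class has a content, a rate, and a *neighborhood*, which is the set of caches able to serve it. Its requests are hits if some cache of the neighborhood holds the content.

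CP $p$ receives $\theta_{p,i}$ slots in cache $i$, and the feasible allocations are

$$\Theta\triangleq\Big\{\theta\in\mathbb Z_{\ge0}^{P\times m}:\ \sum_p\theta_{p,i}\le K\ \text{for all } i\Big\}.$$

Let $\lambda_p$ be the total request rate of CP $p$, and let $h_p(\theta_p)$ be the largest hit rate of a placement that fits in its slots. Its miss intensity is $L_p=\lambda_p-h_p$. Minimizing the overall miss intensity is the same as maximizing

$$H(\theta)\triangleq\sum_p h_p(\theta_p),\qquad H^{OPT}\triangleq\max_{\theta\in\Theta}H(\theta).$$

For $m=1$ each CP stores its most popular contents, as in [1].

The ISP knows $P$, $m$, $K$ and the rates $\lambda_p$. A *measurement* applies some $\theta\in\Theta$ and returns $L_1(\theta_1),\dots,L_P(\theta_P)$. An algorithm makes measurements adaptively, possibly at random, and then outputs a feasible allocation. Measurements are exact unless stated otherwise.

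**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $P,\ m,\ K$ | Numbers of CPs, caches, and slots per cache |
| $h_p,\ H$ | Hit rate of CP $p$ and overall hit rate |
| $q$ | Number of active CPs in the lower bound (Sec. IV) |
| $\pi_j,\ \alpha_j,\ \beta_j$ | Uniform, home and away slot prices (1) |
| $\ell,\ n,\ G$ | Caches per group, groups per block, groups per color (4) |
| $v,\ z$ | Tolerated deviation of a group and of a color (4) |
| $\Phi$ | Hit rate under a balanced allocation (Sec. IV-C) |

### B. Two Partitioning Algorithms

**Algorithm 1 (Random Greedy).** Start from $\theta=0$ and repeat the following $Km$ times.

1. Draw a cache $i$ uniformly at random. If it is fully allocated, do nothing.
2. Otherwise measure, for each CP, the allocation in which that CP has one more slot in cache $i$. Keep the one with the largest $H$.

The second algorithm follows SDCP in reserving storage for perturbations, but its perturbations are much wider. For $0<\varepsilon\le1/8$ put

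$$\Lambda=\ln\frac{4PmK}{\varepsilon},\quad t=\Big\lceil\frac{5P^2\Lambda}{\varepsilon^2}\Big\rceil,\quad \eta=\frac tK,\quad w=\frac{\varepsilon K}{2P},\quad \sigma=\frac{w}{\sqrt{2\Lambda}},$$

$$\chi=\frac{4t^2Pm}{\sigma^2},\qquad n_1=\Big\lceil8\ln\frac{K(K+1)^{Pm}}{\varepsilon}\Big\rceil,\qquad n_2=\Big\lceil\frac{4e^\chi}{(\varepsilon\eta)^2}\Big\rceil .$$

Let $\mathcal C$ be the set of allocations that use at most $(1-\varepsilon)K$ slots in each cache. Let $\xi\in\mathbb R^{P\times m}$ have independent $\mathcal N(0,\sigma^2)$ entries, and put $\hat\xi=\lfloor w\mathbf 1+\xi\rfloor$. If $y\in\mathcal C$ and $\|\xi\|_\infty\le w$, then $\hat\xi\ge0$ and $y+\hat\xi\in\Theta$.

**Algorithm 2 (Smoothed Search).** Start from $y=0$ and repeat steps 1–3 $K$ times.

1. Draw $n_1n_2$ independent vectors $\xi$. For each, measure $H_\xi=H(y+\hat\xi)$ if this allocation is feasible, and put $H_\xi=0$ otherwise.
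2. For every $\delta$ with $y+\delta\in\mathcal C$ and $\|\delta\|_\infty\le2t$, form the terms
$$H_\xi\cdot\mathbb 1\{\|\xi-\delta\|_\infty\le w\}\cdot\exp\big((\delta\cdot\xi-\|\delta\|_2^2/2)/\sigma^2\big).$$
Average them in $n_1$ sets of $n_2$. The *score* of $\delta$ is the median of these averages.
3. Add to $y$ a vector $\delta$ of largest score.

Finally draw a new $\xi$. Output $y+\hat\xi$ if $\|\xi\|_\infty\le w$, and $y$ otherwise.

## IV. Lower Bound Analysis

Let $q=\min\{P,3\}\ge2$. We will secretly divide the caches into $q$ colors, so that CP $p$ is best served by color $p$, its *home*. A content will profit from additional home slots only by moving many copies together. An allocation chosen without knowing the colors is too evenly spread to permit such a move.

We first build a set system that describes one content (Sec. IV-A) and turn it into an instance (Sec. IV-B). We then show that evenly spread allocations reveal nothing (Sec. IV-C) and derive the gap (Sec. IV-D).

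### A. Preliminaries

We use a grid $0=s_0<\dots<s_J$ with steps $\Delta_j=s_j-s_{j-1}$.

- For $q=2$ the steps are $\frac12,\frac14,\frac15,1$.
- For $q=3$ fix an even $r\ge2$, and take $3r/2$ steps of length $1/r$ followed by one of length 1.

In both cases $s_{J-1}<q-1$ and $s_J<q$. For $1\le j\le J$ define

$$\pi_j=\prod_{i<j}(1-\Delta_i),\qquad \alpha_j=(1+s_{j-1})\pi_j,\qquad \beta_j=\Big(1-\frac{s_{j-1}}{q-1}\Big)\pi_j. \tag{1}$$

Then $\alpha_j+(q-1)\beta_j=q\pi_j$ and $\alpha_j-\alpha_{j+1}=s_j\pi_j\Delta_j$. All three sequences start at 1, are positive, and strictly decrease. Telescoping gives $\sum_{i\le J}\pi_i\Delta_i=1$ and

$$\sum_{i<j}\pi_i\Delta_i=1-\pi_j,\qquad \sum_{i<j}(\pi_i-\pi_j)\Delta_i=1-\alpha_j=\sum_{i<j}s_i\pi_i\Delta_i. \tag{2}$$

Let $\varphi$ be the concave function with $\varphi(0)=0$, slope $\pi_j$ on $[s_{j-1},s_j]$, and value 1 beyond $s_J$. We have

$$\varphi(1)=0.715\quad(q=2),\qquad \varphi(1)=1-(1-1/r)^r\quad(q=3). \tag{3}$$

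**Definition 1.** The probability space $(\Omega,\mu)$ has, for each $i\le J$, an atom $\omega_i$ of mass $\alpha_i\Delta_i/q$ and an atom $\omega_i'$ of mass $(q-1)\beta_i\Delta_i/q$. The family $\mathcal F$ consists of the following sets, each with a type and a cost $c(\cdot)$:

- $A_j=\{\omega_1,\dots,\omega_j\}$, of *home* type and cost $s_j/q$, for $1\le j\le J$;
- $B_j=\{\omega'_1,\dots,\omega'_j\}$, of *away* type and cost $(q-1)s_j/q$, for $1\le j\le J$;
- $\Omega$, of home type and cost 1.

Note that $\mu(F)\le c(F)$ for all $F\in\mathcal F$. The pair $\{A_j,B_j\}$ covers mass $\varphi(s_j)$ at cost $s_j$, whereas $\Omega$ covers everything at cost 1.

For $x\in[0,1]^{\mathcal F}$, select each set $F$ independently with probability $x_F$. Let $f(x)$ be the expected mass covered, and let $c_{\rm h}(x)$ and $c_{\rm a}(x)$ be the expected home and away costs. We identify subfamilies with their indicator vectors. For a fixed level $j$, put $\kappa=\alpha_j-\pi_j\in[0,1]$ and

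$$\begin{aligned}
g(x)&=f(x)-\pi_j\big(c_{\rm h}(x)+c_{\rm a}(x)\big)-(1-\alpha_j),\\
d(x)&=c_{\rm h}(x)-c_{\rm a}(x)/(q-1),\\
S(x)&=\kappa d(x)-g(x)=(1-\alpha_j)-\big(f(x)-\alpha_jc_{\rm h}(x)-\beta_jc_{\rm a}(x)\big).
\end{aligned}$$

Thus $g$ measures profit at the uniform price $\pi_j$, $d$ measures imbalance, and $S$ measures lost profit at the unequal prices $(\alpha_j,\beta_j)$.

For $j\ge2$, the *ties* are the five subfamilies $\{\Omega\}$ and $\{A_l,B_{l'}\}$ with $l,l'\in\{j-1,j\}$. The next lemma shows that they are globally optimal at the unequal prices and locally optimal at the uniform price.

**Lemma 2.** *Let $j\ge2$.*

*(a) Every subfamily $X$ has $S(X)\ge0$, with equality exactly for the ties.*

*(b) If $X$ is a tie and $F\in X$, then $\mu(F)>\pi_jc(F)$.*

*(c) If $X$ is a tie and $F\notin X$, then $\mu(F\setminus\bigcup X)\le\pi_jc(F)$.*

*Proof.* (a) Consider the profit $f-\alpha_jc_{\rm h}-\beta_jc_{\rm a}$. If $\Omega\in X$ it is at most $1-\alpha_j$, with equality only for $\{\Omega\}$. Otherwise, deleting any set other than the largest $A_l$ and the largest $B_{l'}$ strictly increases it. With index 0 for an absent set, this pair has profit

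$$\frac1q\sum_{i\le l}(\alpha_i-\alpha_j)\Delta_i+\frac{q-1}q\sum_{i\le l'}(\beta_i-\beta_j)\Delta_i .$$

This is largest exactly when $l,l'\in\{j-1,j\}$, and then it equals $1-\alpha_j$ by (2).

(b) For $\Omega$ the claim is $1>\pi_j$. For $l\le j$, the ratio $\mu(A_l)/c(A_l)$ is a weighted average of $\alpha_1,\dots,\alpha_l$, so it is at least $\alpha_j>\pi_j$. Since $\beta_j<\pi_j$, the claims for $B_{j-1}$ and $B_j$ both follow once we show that

$$W_j\triangleq(q-1)\sum_{i\le j}(\beta_i-\pi_j)\Delta_i=(q-2)(1-\alpha_j)+\sum_{i<j}\pi_i\Delta_i^2-s_{j-1}\pi_j\Delta_j$$

is positive. The equality uses (1) and (2).

For $q=2$ we get $W_2=3/16$, $W_3=9/40$ and $W_4=9/800$. For $q=3$ and $j<J$, (2) gives $1-\alpha_j\ge s_{j-1}\pi_{j-1}\Delta_{j-1}>s_{j-1}\pi_j\Delta_j$. For $q=3$ and $j=J$, we have $W_J>1-4\pi_J\ge1-4e^{-3/2}>0$.

(c) Every tie covers $A_{j-1}\cup B_{j-1}$, whose complement has mass $\pi_j$. This settles $F=\Omega$ and all sets of index below $j$. For $B_l$ with $l\ge j$, use $\beta_i\le\pi_j$ for $i\ge j$. For $A_l$ with $l\ge j$ we must show

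$$\sum_{i=j}^l\alpha_i\Delta_i\le\pi_js_l .$$

We use downward induction on $j$. If $s_l\le1+s_{j-1}$, which includes the case $j=l$, the sum is at most

$$\alpha_j(s_l-s_{j-1})=\pi_js_l+\pi_js_{j-1}(s_l-s_{j-1}-1)\le\pi_js_l .$$

Otherwise $\alpha_j\Delta_j\le\pi_j\Delta_js_l=(\pi_j-\pi_{j+1})s_l$, and we add the inequality for $j+1$. ∎

A fractional choice that loses little at the unequal prices can therefore be rounded without loss at the uniform price.

**Lemma 3.** *For every sufficiently small $\gamma\in(0,1]$, depending only on the grid, the following holds for all $j\ge2$ and all $x$. We have $S(x)\ge0$, and if $S(x)<\gamma^2$ then some subfamily $X$ satisfies*

$$\|x-X\|_1\le S(x)/\gamma\qquad\text{and}\qquad g(x)\le\kappa d(X).$$

*Proof.* $S(x)$ is the expectation of $S$ over the random selection, so it is nonnegative. Let $S_0>0$ be the least value of $S$ on a subfamily that is not a tie, over all $j\ge2$. Take $\gamma\le2^{-|\mathcal F|}S_0$.

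Round each coordinate of $x$ to a nearest integer, obtaining $X$. The selection equals $X$ with probability at least $2^{-|\mathcal F|}$, so $S(x)<\gamma^2$ forces $X$ to be a tie. The subfamily that differs from $X$ only in $F$ is not a tie, and it has probability at least $2^{-|\mathcal F|}|x_F-X_F|$. Summing over $F$ gives $S(x)\ge\gamma\|x-X\|_1$. In particular $\|x-X\|_1<\gamma$.

The sets of $X$ are disjoint. An atom of $F\in X$ is uncovered with probability at least $(1-x_F)(1-\gamma)$. Applying the union bound to the atoms outside $\bigcup X$, we obtain

$$g(x)-g(X)\le\sum_{F\notin X}x_F\Big(\mu\big(F\setminus\textstyle\bigcup X\big)-\pi_jc(F)\Big)-\sum_{F\in X}(1-x_F)\Big((1-\gamma)\mu(F)-\pi_jc(F)\Big).$$

By Lemma 2(b,c) this is nonpositive for small $\gamma$. Finally, $g(X)=\kappa d(X)$ because $X$ is a tie. ∎

For $j\ge2$ we have $0<\kappa<(q-1)\pi_j$. We fix $\gamma$ so that, in addition, $\gamma\le\kappa\le(q-1)\pi_j-\gamma$ at all these levels.

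### B. The Hard Instances

Choose an integer $D\ge2$ such that all $Ds_j$ are integers, and let $R=qD+D\sum_js_j$. For a small constant $\tau>0$ put

$$\begin{gathered}
\ell=\Big\lfloor\Big(\frac m{qRK^2}\Big)^{1/3}\Big\rfloor,\qquad n=\ell^2K^2,\qquad G=Rn,\qquad u=qDn,\qquad M=q^4,\\
v=\lfloor\tau\ell K\rfloor,\qquad z=\lfloor\gamma^2n/36\rfloor,\qquad Y=\Big\lfloor\frac{\ell K-5qv}{qD}\Big\rfloor .
\end{gathered}\tag{4}$$

We assume that $\ell$ exceeds a large constant depending on the grid and on $\tau$. In particular,

$$v\ge JDR,\qquad z'\triangleq2z+2qz+qJ\le\gamma^2n/4. \tag{5}$$

Only $q$ CPs receive requests, and only $qG\ell\le m$ caches appear in neighborhoods. We ignore the other CPs and caches.

A uniformly random permutation arranges these caches into $q$ *colors*. Each color consists of $R$ *blocks*, each block of $n$ *groups*, and each group of $\ell$ caches. For CP $p$, color $p$ is home and the other colors are away. Its catalog has four kinds of contents.

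*1) Main contents.* Assign $qD$ home blocks to $\Omega$, $Ds_j$ home blocks to $A_j$, and $Ds_j$ blocks of each away color to $B_j$. No block is assigned twice. The groups in the blocks assigned to $F$ are the *sites* of $F$, and there are $u\,c(F)$ of them.

For each atom $\omega$, consider every way of picking one site for each set that contains $\omega$. Each such choice gives a request class whose neighborhood is the union of the picked sites. These classes share the rate $u\mu(\omega)$ equally. If a fraction $x_F$ of the sites of each $F$ holds a copy, the content has hit rate exactly $uf(x)$. A single copy serves rate at most 1.

A *batch* consists of $R$ such contents, one for each cyclic shift of the block indices. The CP has $Y$ batches. In *state $j$* a content has one copy in each site of $A_j$ and $B_j$, and in state 0 it has none. A batch in state $j$ puts exactly $Ds_j$ copies in every group.

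*2) Couplers.* In each color fix $q-1$ *low* blocks and $q$ other *high* blocks. For each $j$ there are $DG$ couplers of level $j$. Each of them has:

- a *pair class* of rate $q^2$ for every pair of a low block and a high block, of any colors, with their union as neighborhood;
- a *private class* of rate $\pi_j$ for every high home block, with that block as neighborhood.

The *low state* has one copy in each low block. These copies serve disjoint sets of pair classes, at rate $M$ per copy. The *high state* has one copy in each high block and serves all classes. Passing from low to high adds one copy per color and gains $q\pi_j$.

*3) Ballast.* For each color there are $3vG$ contents. Each has one class of rate $M$ whose neighborhood is that color.

*4) Floating contents.* Each has one class whose neighborhood is the union of all colors. There are $2qz$ of rate $M$, and $q$ of rate $\pi_j$ for each $j$.

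The groups, blocks, colors and their union are pairwise nested or disjoint. Hence copies that are each confined to one of these sets can be placed whenever no set must contain more copies than it has slots: we fill the smallest sets first.

**Lemma 4.** *Some feasible allocation has no misses.*

*Proof.* Store every main content in all its $\Omega$-sites. This uses $qDY\le\ell K-5qv$ slots per group, because different CPs have different homes. Put all couplers in the high state and store all ballast and floating contents. Spread evenly, these three kinds need at most $v$, $3v$ and $v$ slots per group for each CP, by (5). ∎

### C. Indistinguishability

Fix a CP. We describe a *reference configuration* for each number $N$ of slots. The base configuration contains all ballast, all floating contents of rate $M$, and all couplers in the low state. It has

$$N_0=qV+2qz\ \text{ copies},\qquad\text{where } V=3vG+(q-1)JDG,$$

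and each copy serves rate $M$. Put $N_j=N_{j-1}+qDGY\Delta_j+qDG+q$.

For $N_{j-1}\le N\le N_j$, start from the configuration for $N_{j-1}$. Then do as much of the following as $N$ slots allow, in this order.

1. Move batches from state $j-1$ to state $j$, at $qDG\Delta_j$ slots each.
2. Move couplers of level $j$ from low to high, at $q$ slots each.
3. Add floating contents of rate $\pi_j$, at one slot each.

Since $\Delta_j\le1$, exactly $N$ slots are used. Every move gains $\pi_j$ per slot, and at $N_J$ all requests are hits.

Let $\Phi$ be the concave function with $\Phi(0)=0$, slope $M$ on $[0,N_0]$, slope $\pi_j$ on $[N_{j-1},N_j]$, and value $\lambda_p$ beyond $N_J$. It is the same for all $q$ CPs and does not depend on the random permutation.

**Definition 5.** A vector $\theta_p$ with $N$ slots in total is *balanced* if every group has $N/(qG)\pm v$ of these slots and every color has $N/q\pm z$ of them.

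We now prove that $h_p=\Phi$ on balanced vectors, one inequality at a time.

**Lemma 6.** *If $\theta_p$ is balanced, then $h_p(\theta_p)\ge\Phi(N)$.*

*Proof.* Suppose first that $N\ge N_0$, and take the reference configuration for $\min\{N,N_J\}$. Its main contents put the same number $b$ of copies in every group. Because of the ballast, $N\ge qG(b+3v)$, so every group has at least $b+2v$ slots. Every block thus has at least $2vn\ge JDG$ further slots, enough for the couplers. The copies that are not floating are equally divided among the colors, with at most $N/q-2z$ in each. Hence the configuration fits.

Now let $N<N_0$. We fill all slots with copies from the base configuration. A color with at most $3vG$ slots is filled with ballast. If a color has more, then $N/q\ge3vG-z$, and every group has at least $2v-z/G\ge v$ slots. All coupler copies of that color then fit, and we add ballast until the color is full or holds $V$ copies.

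If every color has at least $V$ slots, then $N-qV<2qz$ slots remain. Otherwise every color has fewer than $V+2z$ slots, and again at most $2qz$ remain. Floating contents of rate $M$ fill them. The hit rate is $MN$. ∎

The reverse inequality is the central step. It rests on the fact that a rounded main content has an imbalance that is a multiple of $n$ slots.

**Lemma 7.** *If $\theta_p$ is balanced, then $h_p(\theta_p)\le\Phi(N)$.*

*Proof.* No copy serves more than rate $M$, which settles $N\le N_0$. The case $N\ge N_J$ is trivial. Let $N_{j-1}\le N\le N_j$ and write $\pi=\pi_j$.

Take an optimal placement without redundant copies. A main content $\nu$ then has at most one copy per site and none elsewhere, and is described by a vector $x_\nu$. A floating content has at most one copy. We call the couplers, the ballast and the empty slots together the *auxiliary part*.

The *excess* of a part is its change in hit rate minus $\pi$ times its change in slots, relative to the reference configuration for $N_{j-1}$. The excesses add up to $h_p(\theta_p)-\Phi(N)$. By (2), a main content has excess $ug(x_\nu)$. The floating contents have nonpositive excess, since the reference stores exactly those of rate above $\pi$. Writing $g_*$ for the auxiliary excess, it suffices to prove

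$$u\sum_\nu g(x_\nu)+g_*\le0. \tag{6}$$

The *imbalance* of a part is its number of home slots minus $1/(q-1)$ times its number of away slots. In absolute value, that of all $N$ slots is at most $2z$, and that of the floating contents is at most $2qz+qJ$. The auxiliary imbalance $d_*$ therefore satisfies

$$u\sum_\nu d(x_\nu)+d_*\le z'. \tag{7}$$

*The auxiliary part.* Charge home and away slots either the prices $(\pi,\pi)$ or the prices $(q\pi,0)$. We claim that in both cases the reference maximizes the profit of the auxiliary part. Empty slots earn nothing, and one copy of each ballast content is optimal because $M\ge q\pi$.

Consider a coupler of level $i$, and let $E$ be the total rate of its pair classes. The low state has profit $E-q(q-1)\pi$, and the high state has $q(\pi_i-\pi)$ more. The reference uses a better one of the two. No other placement improves on both:

- If it misses a pair class, its profit is at most $E-q^2+q$, which the low state matches.
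- If it serves all pair classes, it contains the low state or the high state. Adding copies to the high state gains nothing. Adding copies to the low state gains at most $q\max\{\pi_i-\pi,0\}$, since each private class needs its own home slot.

This proves the claim. The auxiliary part of the reference has zero imbalance, so the two price systems give

$$g_*\le0\qquad\text{and}\qquad g_*\le(q-1)\pi d_*. \tag{8}$$

*The main contents.* If $j=1$, then $\pi=\alpha_1=1$ and $g\le0$ everywhere, because $\mu(F)\le c(F)$. So (6) holds.

Let $j\ge2$. By (8) and the choice of $\gamma$, we have $g_*\le\kappa d_*-\gamma|d_*|$. Suppose that (6) fails. Substituting $g=\kappa d-S$ and using (7), we get

$$u\sum_\nu S(x_\nu)+\gamma|d_*|<\kappa z'\le z'.$$

By (5), every $S(x_\nu)$ is below $\gamma^2$, so Lemma 3 provides subfamilies $X_\nu$. The coefficients of the linear function $d$ are at most 1 in absolute value. Hence

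$$u\sum_\nu d(X_\nu)\le z'+|d_*|+\frac u\gamma\sum_\nu S(x_\nu)<z'+\frac{z'}\gamma<n .$$

The sets $A_l$, $B_l$ and $\Omega$ contribute $Ds_ln$, $-Ds_ln$ and $qDn$ to $ud$. The left-hand side is thus an integer multiple of $n$, and so it is at most zero. Lemma 3 now gives $\sum_\nu g(x_\nu)\le\kappa\sum_\nu d(X_\nu)\le0$. Together with $g_*\le0$ this yields (6), a contradiction. ∎

It remains to show that the ISP can hardly avoid balanced vectors. We use Hoeffding's inequality [14]: the sum of $k$ values drawn without replacement from a list of numbers in $[0,K]$ deviates from its mean by more than $b$ with probability at most $2\exp(-2b^2/(kK^2))$.

**Lemma 8.** *There is $c_1>0$, depending only on the grid and on $\tau$, such that for each fixed $\theta\in\Theta$ the vectors $\theta_1,\dots,\theta_q$ are all balanced with probability at least $1-me^{-c_1\ell}$.*

*Proof.* For a given CP, a group violates Def. 5 with probability at most

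$$2\exp\big(-2v^2/(\ell K^2)\big)\le2\exp(-\tau^2\ell/2).$$

Since $n=\ell^2K^2$, a color does so with probability at most

$$2\exp\big(-2z^2/(Rn\ell K^2)\big)\le2\exp\big(-\gamma^4\ell/(2592R)\big).$$

There are $q^2(G+1)$ such events, and $2q^2(G+1)\le m$ for large $\ell$. ∎

### D. Optimality Gap

We can now prove the main result. Put $\rho_2=0.715$, and $\rho_P=1-1/e$ for $P\ge3$.

**Theorem 9.** *For every $\varepsilon>0$ there is $c_0>0$ such that the following holds for all $P\ge2$, $K\ge1$ and $m\ge K^2/c_0$. There is a distribution over instances, each with at most $m^{1/c_0}$ request classes and each admitting an allocation without misses, on which the output $\theta$ of any algorithm making at most $Q$ measurements satisfies*

$$\Pr\big\{H(\theta)>(\rho_P+\varepsilon)H^{OPT}\big\}\le(Q+1)\,m\exp\big(-c_0(m/K^2)^{1/3}\big).$$

*Proof.* By (3), we can choose the grid so that $\varphi(1)\le\rho_P+\varepsilon/2$. Use the instances of Sec. IV-B. They have $O(mK)$ contents, each with $O(m^{J+1})$ classes, and Lemma 4 gives $H^{OPT}=q\lambda_1$.

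Fix the random choices of the algorithm. Run it on artificial answers, reporting the miss intensity $\lambda_p-\Phi(N)$ whenever an active CP $p$ has $N$ slots. This produces at most $Q+1$ allocations, including the output, and none depends on the random permutation. By Lemma 8 all of them are balanced, except with probability $(Q+1)me^{-c_1\ell}$. When they are, Lemmas 6 and 7 show that the true run coincides with the artificial one.

The $q$ CPs share at most $qG\ell K$ slots. As $\Phi$ is concave and nondecreasing, the output then has $H(\theta)\le q\,\Phi(G\ell K)$.

Write $\lambda_1=\lambda'+\lambda''$, where $\lambda'=qDGY$ is the rate of the main contents. In a reference configuration the main contents use $\lambda's$ slots and earn $\lambda'\varphi(s)$ for some $s$. Hence $\Phi(N)\le\lambda''+\lambda'\varphi(N/\lambda')$. From (4), as $\ell\to\infty$,

$$\lambda'\ge\big(1-5q\tau-o(1)\big)G\ell K,\qquad \lambda''\le\big(3qM\tau+o(1)\big)G\ell K .$$

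Since $\varphi$ is 1-Lipschitz, $H(\theta)/H^{OPT}\le\varphi(1)+O(\tau)+o(1)$. This is at most $\rho_P+\varepsilon$ for small $\tau$ and large $\ell$. Finally $\ell=\Theta((m/K^2)^{1/3})$, so a small enough $c_0$ gives all the claims. ∎

We add two remarks. First, the bound transfers to the optimality gap used in [1]. No slot is worth more than $M$, so every optimal $\theta^{OPT}$ satisfies

$$H^{OPT}-H(\theta)\le Mq^2G\ell\,\|\theta-\theta^{OPT}\|_\infty .$$

Taking $\varepsilon=0.1$, the output has $\|\theta-\theta^{OPT}\|_\infty=\Omega(K)$, except with the probability above.

Second, the bound also holds if the ISP counts hits and misses under independent Poisson requests. The two counts of a CP are then independent Poisson variables whose means are determined by $\lambda_p$ and $L_p$, so an exact measurement can simulate them.

## V. Convergence Analysis of the Algorithms

We show that both the constant $1-1/e$ and the threshold $\sqrt m$ in Theor. 9 are tight. Throughout, fix an optimal allocation with optimal placements, and *credit* the rate of each class that is hit to one copy that serves it.

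### A. Random Greedy

**Theorem 10.** *On every instance, Alg. 1 makes at most $PKm$ measurements, and its output satisfies*

$$\mathbb E[H(\theta)]\ge\Big(1-\frac1e-\frac1{2\sqrt K}\Big)H^{OPT}.$$

*Proof.* Let $o_i$ be the rate credited to cache $i$, so that $\sum_io_i=H^{OPT}$. At the current allocation $\theta$, let $b_i$ be the largest gain from one more slot in a cache $i$ that is not full.

Consider a copy that the optimal solution stores in $i$. The classes credited to it that are currently missed have total rate at most $b_i$, since its CP could put that copy in the new slot. There are at most $K$ such copies. Hence

$$K\sum_{i\text{ not full}}b_i\ \ge\ H^{OPT}-\sum_{i\text{ full}}o_i-H(\theta).$$

The expected gain of the next step is the left-hand side divided by $Km$. After $k$ steps each cache is full with probability $f_k=\Pr\{\mathrm{Bin}(k,1/m)\ge K\}$. The expected relative gap $e_k$ after $k$ steps therefore satisfies

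$$e_{k+1}\le\Big(1-\frac1{Km}\Big)e_k+\frac{f_k}{Km}.$$

The sum $\sum_{k<Km}f_k/m$ is the expected number of times a given cache is drawn while full. It equals $\mathbb E[(\mathrm{Bin}(Km,1/m)-K)^+]$. This is at most half the standard deviation, and hence at most $\sqrt K/2$. Thus $e_{Km}\le1/e+1/(2\sqrt K)$. ∎

### B. Smoothed Search

For $y\in\mathcal C$ define the smoothed hit rate

$$\bar H(y)\triangleq\mathbb E\big[H(y+\hat\xi)\,\mathbb 1\{\|\xi\|_\infty\le w\}\big].$$

We first show that $\bar H$ can be increased by a short step unless it is already nearly optimal. We use Bernstein's inequality: a sum of independent indicators with total variance $s$ exceeds its mean by more than $b$ with probability at most $\exp(-b^2/(2s+2b/3))$.

**Lemma 11.** *Suppose $K\ge t$. For every $y\in\mathcal C$ there is $y'\in\mathcal C$ with $\|y'-y\|_\infty\le2t$ and*

$$\bar H(y')\ge(1-\eta)\bar H(y)+\eta(1-4\varepsilon)H^{OPT}.$$

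*Proof.* In each cache of the optimal solution keep at most $\lfloor(1-2\varepsilon)K\rfloor$ copies, those of largest credit. Since $\varepsilon K\ge1$, the resulting allocation $y^*$ has $H(y^*)\ge(1-3\varepsilon)H^{OPT}$. Put $b=\varepsilon t/P$ and

$$y'=\lfloor(1-\eta)y+\eta y^*+b\mathbf 1\rfloor .$$

This uses at most $(1-\eta)(1-\varepsilon)K+\eta(1-2\varepsilon)K+\varepsilon t=(1-\varepsilon)K$ slots per cache, and $\|y'-y\|_\infty\le2t$.

Fix $\xi$ with $\|\xi\|_\infty\le w$, and take optimal placements for the feasible allocations $y+\hat\xi$ and $y^*+\hat\xi$. Independently for each content, use its copies from the second placement with probability $\eta$, and those from the first otherwise. Hit rates add over contents. The mixed placement thus has hit rate at most $2H^{OPT}$, and its expected hit rate is at least $(1-\eta)H(y+\hat\xi)+\eta H(y^*)$.

The load of one CP in one cache is a sum of independent indicators. At most $2K$ of them are nonconstant, and each has variance at most $\eta$. The load therefore exceeds its mean by more than $b$ with probability at most $\exp(-b^2/(5t))\le e^{-\Lambda}$. Loads are integers, so the mixed placement fits in $y'+\hat\xi$ except with probability $Pme^{-\Lambda}\le\varepsilon\eta/4$. It follows that

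$$H(y'+\hat\xi)\ge(1-\eta)H(y+\hat\xi)+\eta H(y^*)-\tfrac12\varepsilon\eta H^{OPT}.$$

Integrate over the event $\|\xi\|_\infty\le w$, whose probability is at least $1-2Pme^{-\Lambda}\ge1-\varepsilon/2$. ∎

For fixed $P$ and $\varepsilon$, and up to logarithms, this step has Euclidean length at most $\sqrt m$, while the perturbation has width $K$. When $K\gg\sqrt m$, one sample can therefore evaluate all candidate steps.

**Theorem 12.** *Let $0<\varepsilon\le1/8$ and $\Lambda=\ln(4PmK/\varepsilon)$, and suppose $K\ge5P^2\Lambda/\varepsilon^2$. On every instance, Alg. 2 outputs $\theta$ with $\mathbb E[H(\theta)]\ge(1-8\varepsilon)H^{OPT}$. Its number of measurements is*

$$O(PmK^3\Lambda)\cdot\exp\Big(O\Big(\frac{P^7\Lambda^3}{\varepsilon^6}\cdot\frac m{K^2}\Big)\Big).$$

*Proof.* The exponential factor in step 2 is the density of $\mathcal N(\delta,\sigma^2I)$ relative to $\mathcal N(0,\sigma^2I)$. Since $\delta$ is integral,

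$$y+\hat\xi=(y+\delta)+\lfloor w\mathbf 1+\xi-\delta\rfloor,$$

and this allocation is feasible whenever the indicator is 1. Each term thus has mean $\bar H(y+\delta)$. Its second moment is at most $(H^{OPT})^2\exp(\|\delta\|_2^2/\sigma^2)\le(H^{OPT})^2e^\chi$.

By Chebyshev's inequality, each average is within $\varepsilon\eta H^{OPT}$ of its mean with probability at least $3/4$. By Hoeffding's inequality for independent indicators, the median fails to be so with probability at most $e^{-n_1/8}$. There are $K$ iterations, each with at most $(K+1)^{Pm}$ candidates. Hence all scores have this accuracy with probability at least $1-\varepsilon$.

On that event, Lemma 11 shows that each iteration moves from $y$ to a point where $\bar H$ is at least $(1-\eta)\bar H(y)+\eta(1-6\varepsilon)H^{OPT}$. As $(1-\eta)^K\le e^{-t}\le\varepsilon$, the final $y$ has $\bar H(y)\ge(1-\varepsilon)(1-6\varepsilon)H^{OPT}$. Given $y$, the output has expected hit rate at least $\bar H(y)$. The first claim follows from $(1-\varepsilon)^2(1-6\varepsilon)\ge1-8\varepsilon$.

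The number of measurements is at most $Kn_1n_2$. Here $n_1=O(Pm\Lambda)$, $n_2=O(K^2e^\chi)$ and $\chi=32t^2P^3m\Lambda/(\varepsilon K)^2$. ∎

The proof uses only two moments. It therefore also covers independent unbiased measurement noise of variance at most $s(H^{OPT})^2$, if $n_2$ is multiplied by $1+s$.

Together, Theor. 9, 10 and 12 give the threshold.

**Corollary 13.** *Fix $P\ge3$ and $a>0$, and let $K=\lceil m^a\rceil$. Consider the fractions of $H^{OPT}$ that can be guaranteed in expectation, for all large $m$, with polynomially many measurements and unrestricted computation. Their supremum is $1$ if $a>1/2$, and $1-1/e$ if $a<1/2$.*

## VI. Conclusion

One aggregate miss rate per CP carries enough information to partition up to about $K^2$ overlapping caches nearly optimally with polynomially many measurements. In polynomially larger networks with at least three CPs, an ISP limited to this information loses a fraction $1/e$ of the attainable hits in the worst case, and a simple greedy rule asymptotically loses no more.

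Our hard instances use large neighborhoods that are unknown to the ISP. They do not settle the case of small neighborhoods, or of an ISP that reads a separate counter at each cache. For two CPs below the threshold, the best fraction lies between $1-1/e$ and $0.715$. It also remains open whether the whole range above the threshold admits polynomial computation.
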